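\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[a4paper,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\rgeq}{\trianglerighteq}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\spec}{\hat{\mathfrak D}}
\newcommand{\states}{\tilde{\mathfrak D}}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title[A direct proof of the barycentric decomposition]{A direct proof of the barycentric decomposition of extensive monotone divergences}
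\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haapasalo has shown that the extensive monotone divergences on a preordered semiring of polynomial growth and finite degeneracy are barycentres over the test spectrum, and he has identified the extreme divergences. His proof rests on Fritz's Vergleichsstellensatz. We give a short proof of both results from textbook facts alone. The Hahn--Banach theorem and the binomial formula show that extreme divergences satisfy a mean value inequality, this inequality characterizes the test spectrum, and the Krein--Milman theorem finishes the proof. For normalized elements, and for differences between elements of equal norm, the barycentric formula needs no further hypotheses. For arbitrary elements it holds with logarithmic correction terms if the integrals exist and, like the divergence, are measurable along a section of the norm. The original proof uses this condition on the integrals tacitly. Two examples, one of them assuming the continuum hypothesis, show that neither part of it can be omitted.
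\end{abstract}

\maketitle

\section{Introduction}

A finite experiment is a tuple $\vec\rho=(\rho^{(1)},\ldots,\rho^{(d)})$ of probability vectors or density operators. Following Blackwell \cite{Blackwell}, one regards $\vec\rho$ as at least as informative as $\vec\sigma$ when a single channel takes each $\rho^{(k)}$ to $\sigma^{(k)}$. A {\it divergence} is a real function of experiments which respects this order and is additive under tensor products. Mu, Pomatto, Strack, and Tamuz \cite{MPST} proved that every divergence of classical pairs with bounded log-likelihood ratios is a mixture of R\'enyi relative entropies.

Haapasalo \cite[Theorem 7]{Haapasalo} extended this to every preordered semiring of polynomial growth and of degeneracy $d$, a setting which covers classical and quantum $d$-tuples with a common support. The R\'enyi family is replaced by the {\it test spectrum} $\spec$, which consists of logarithms of monotone semiring homomorphisms and of monotone derivations. For each suitably scaled divergence $D$ there is a probability measure $\mu$ with
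$$
D(x)=\int_{\spec}\Delta(x)\,d\mu(\Delta)
$$
for all normalized $x$. From this he deduced a description of the extreme divergences \cite[Theorem 14]{Haapasalo}. In his conclusions he asked whether the extreme points could be found first, with the integral formula as a consequence.

The proof in \cite{Haapasalo} starts from the Vergleichsstellensatz of Fritz \cite[Theorem 8.6]{FritzII}, which is the outcome of Sections 4--8 of \cite{FritzII} and relies in turn on \cite{FritzI}. It also quotes the compactness of $\spec$ from there. It then extends $D$ in several stages to a positive functional on $C(\spec)$, as in \cite{MPST}. The later treatments of special cases known to us \cite{Balsubramani,Haapasalo2,Roy} also go through a large-sample comparison theorem.

Here we answer Haapasalo's question with a proof that needs no comparison theorem. It is built around the inequality
\begin{equation}\label{eq:mean}
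D\left(\frac{x+a}{1+a}\right)\leq\max\{D(x),0\},
\end{equation}
where $x$ and $a$ are fractions of non-zero elements of the semiring and $x$ is normalized. One can read it as a weak form of R\'enyi's mean value postulate \cite{Renyi}. There are three steps.
\begin{itemize}
\item Every extreme divergence satisfies \eqref{eq:mean} (Lemma \ref{lemma:pure}).
\item The divergences satisfying \eqref{eq:mean} are, up to functions of the norm, the elements of $\spec$ (Proposition \ref{prop:spectrum}).
\item Since \eqref{eq:mean} is a closed condition, $\spec$ is compact, and the Krein--Milman theorem gives $\mu$ (Theorem \ref{thm:barycentre}).
\end{itemize}
One family of non-negative test functions then decides which elements of $\spec$ are extreme (Theorem \ref{thm:extreme}).

Our statement differs from the printed one in one respect. For non-normalized $x$, the formula of \cite{Haapasalo} has additional logarithmic terms. Its proof there takes for granted that the integrals exist and depend measurably on the norm. We state this condition explicitly, because without it the formula is false: see Example \ref{ex:integrable} for existence and, under the continuum hypothesis, Example \ref{ex:measurable} for measurability.

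Several ingredients have earlier sources. The first half of the proof of Lemma \ref{lemma:pure} is the upper envelope argument of Choquet theory \cite{Phelps}, in the form used for ordered groups \cite{Goodearl}. The passage to fractions and the use of total preorders are due to Fritz \cite{FritzI,FritzII}. Proposition \ref{prop:spectrum} is a short substitute for his classification of fully preordered semifields into five types and his construction of derivations \cite[Sections 5--7]{FritzII}. The dichotomy at the end of its proof is that of Burgdorf, Scheiderer, and Schweighofer \cite[Lemma 4.9]{BSS}, who build on work of Handelman. In \cite{BSS,Fritz0} extremality is exploited for functionals which respect {\it addition}. What we add is the observation that extremality on the {\it multiplicative} group already forces \eqref{eq:mean}, and the short path from there to the two theorems.

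Section \ref{sec:background} fixes the setting and lists the standard facts we use. Section \ref{sec:main} contains the proofs. In Section \ref{sec:examples} we discuss non-normalized elements and give the two examples.

\section{Background}\label{sec:background}

Our notation follows \cite{Haapasalo}:
\begin{itemize}
\item $\N=\{1,2,3,\ldots\}$, and $\R_{>0}$ is the set of positive reals.
\item $\R_+$ is the {\it temperate} semiring $([0,\infty),+,\cdot)$ and $\T\R_+$ is the {\it tropical} semiring $([0,\infty),\max,\cdot)$, both with the usual order.
\item $\R_+^{\rm op}$ and $\T\R_+^{\rm op}$ are the same semirings with the order reversed.
\end{itemize}
All algebraic operations are commutative. We call a preorder {\it compatible} if it is preserved by adding any element and by multiplying by any element.

\subsection{Preordered semirings and the test spectrum}

Throughout, $S$ is a semiring with a compatible preorder $\rgeq$, and $\sim$ is the equivalence relation generated by $\rgeq$. We make the two standing assumptions of \cite{Haapasalo}.
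\begin{itemize}
\item {\it Polynomial growth}: there is a fixed $u\in S$ such that $x\rgeq y$ implies $yu^k\rgeq x$ for some $k\in\N$.
\item {\it Degeneracy $d$}: there is a fixed surjective homomorphism $\|\cdot\|:S\to\R_{>0}^d\cup\{0\}$ with trivial kernel, the {\it norm}, such that $x\sim y$ if and only if $\|x\|=\|y\|$.
\end{itemize}
The components of the norm are denoted by $\|\cdot\|_{(k)}$. We write $\|x\|=t$ for $\|x\|=(t,\ldots,t)$ and call $x$ {\it normalized} if $\|x\|=1$.

\begin{definition}
A {\it divergence} is a monotone map $D:S\setminus\{0\}\to\R$ with $D(xy)=D(x)+D(y)$ and $D(u)=1$. The {\it test spectrum} $\spec=\mf D_{\rm nd}\cup\mf D_1\cup\cdots\cup\mf D_d$ consists of the following divergences.
\begin{itemize}
\item $\mf D_{\rm nd}$ is the set of maps $\log\Phi(\cdot)/\log\Phi(u)$, where $\Phi$ is a monotone semiring homomorphism with trivial kernel from $S$ to $\R_+$, $\R_+^{\rm op}$, $\T\R_+$, or $\T\R_+^{\rm op}$, and $\Phi(u)\neq1$. We call these elements temperate or tropical according to the target.
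\item $\mf D_k$ is the set of maps $\partial(\cdot)/\|\cdot\|_{(k)}$, where $\partial:S\to\R$ is additive and monotone, $\partial(u)=1$, and $\partial(xy)=\partial(x)\|y\|_{(k)}+\|x\|_{(k)}\partial(y)$. We call these elements derivations.
\end{itemize}
\end{definition}

By polynomial growth, $\Phi(u)\neq1$ says exactly that $\Phi$ is nondegenerate, i.e., not constant on all $\sim$-classes. The set $\spec$ carries the coarsest topology making the maps $\Delta\mapsto\Delta(x)-\Delta(y)$ continuous for all non-zero $x\sim y$. Points not separated by these maps are identified, as is implicit in \cite{Haapasalo}, where $\spec$ is Hausdorff. When we evaluate at a non-normalized element, a representative of each point is understood to be fixed. This only matters for derivations (Remark \ref{rem:representatives}).

\subsection{Standard facts}

Let $H$ be a preordered abelian group, written multiplicatively, with an {\it order unit} $u$. This means that $u\geq1$ and that every element lies below a power of $u$. A {\it state} is a monotone homomorphism $D:H\to\R$ with $D(u)=1$. The states form a compact convex subset of $\R^H$, and its extreme points are called {\it pure}. For (F1)--(F3) see \cite[Chapter 4]{Goodearl}, and for (F4) see \cite[Section 1]{Phelps}.

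\begin{itemize}
\item[(F1)] Let $p:H\to\R$ satisfy $p(xy)\leq p(x)+p(y)$ and $p(x^n)=np(x)$ for $n\in\N$. For each $x\in H$ there is a homomorphism $E:H\to\R$ with $E\leq p$ and $E(x)=p(x)$. This is the Hahn--Banach theorem in $H\otimes\Q$.
\item[(F2)] If $u\not\leq1$, then for each $x\in H$ some state takes the value $\inf\{k/n\,|\,k\in\Z,\ n\in\N,\ x^n\leq u^k\}$ at $x$. (Apply (F1) to this infimum.) In particular, states exist, and hence so do pure states.
\item[(F3)] If the preorder is total and $D$ is a state, then every monotone homomorphism $E:H\to\R$ equals $E(u)D$. (If $D(x)<k/n$, then $x^n\leq u^k$. So $E(x)\leq E(u)D(x)$, and the same holds for $x^{-1}$.)
\item[(F4)] If a closed set of states contains all the pure ones, then every state is the barycentre of an inner and outer regular Borel probability measure on that set. This is the integral form of the Krein--Milman theorem.
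\end{itemize}
To define derivations on non-normalized elements we need one fact from algebra.
\begin{itemize}
\item[(F5)] A surjective ring homomorphism from a $\Q$-algebra onto $\R^d$ whose kernel has square zero has a right inverse which is a ring homomorphism.
\end{itemize}
Lifting idempotents reduces (F5) to $d=1$, where it is the existence of a coefficient field \cite[Theorem 28.3]{Matsumura}. Indeed, a maximal subfield maps onto $\R$. Otherwise we could adjoin to it a lift $t$ of a missing number, replacing $t$ by $t-f(t)/f'(t)$ if that number is algebraic with minimal polynomial $f$.

\section{Divergences as states on a group of fractions}\label{sec:main}

Since the norm has trivial kernel, $S\setminus\{0\}$ is closed under sums and products. Let $F$ be its group of fractions, with the usual addition of fractions and the compatible preorder
$$
x/a\geq y/b\quad\Longleftrightarrow\quad xbc\rgeq yac\ \text{ for some }c\in S\setminus\{0\}.
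$$
Thus $F$ is a semifield; we always leave out the zero of a semifield. It contains the positive rationals. The norm, the divergences, and the maps $\Phi$ and $\partial$ above all extend to $F$ and keep their properties. Since the norm is surjective,
\begin{equation}\label{eq:complement}
\text{for each $a\in F$ there are $c\in F$ and $n\in\N$ with $\|a+c\|=n$.}
\end{equation}
In any semifield with a compatible preorder we have, for $n\in\N$,
\begin{equation}\label{eq:roots}
x^n\geq1\ \Longrightarrow\ x\geq1,
\end{equation}
because $x^n\geq1$ gives $xc\geq c$ for $c=1+x+\cdots+x^{n-1}$.

Let $G:=\{x\in F\,|\,\|x\|=1\}$. Polynomial growth applied to $1\rgeq1$, together with \eqref{eq:roots}, shows that $u\geq1$. Applied along a chain of inequalities from $x$ to $y$, it shows that $x/y$ lies between two integer powers of $u$ whenever $x\sim y$. So $G$ is exactly the set of elements of $F$ lying between two powers of $u$, and $u$ is an order unit of $G$.

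Let $\states$ be the set of states of $G$. Every divergence restricts to a state. Conversely, every state extends to a homomorphism $F\to\R$ because $\R$ is divisible, and the extension is monotone because comparable elements have their quotient in $G$. Hence $\states$ is the set of divergences modulo the {\it transition functions} $\delta(\|\cdot\|)$, where $\delta:\R_{>0}^d\to\R$ is a group homomorphism. This is the version of $\states$ without measurability conditions described after Definition 11 of \cite{Haapasalo}. The test spectrum is a topological subspace of $\states$.

\subsection{The test spectrum through a mean value inequality}

We state the key lemma for a general semifield, since we will use it for two different preorders.

\begin{lemma}\label{lemma:pure}
Let $F$ be a semifield with a compatible preorder, let $u\geq1$, and let $G$ be the group of elements lying between two integer powers of $u$. Every pure state $D$ of $G$ satisfies \eqref{eq:mean} for all $x\in G$ and $a\in F$.
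\end{lemma}

\begin{proof}
For $y\in G$ put
$$
p(y):=\inf\{D(z)/n\,|\,n\in\N,\ z\in G,\ z\geq y^n,\ z\geq1\}.
$$
This function satisfies the assumptions of (F1), so there is a homomorphism $E\leq p$ with $E(x)=p(x)$. If $y\geq1$, then $E(y)\leq p(y)\leq D(y)$ and $-E(y)\leq p(y^{-1})=0$. So $E$ and $D-E$ are both monotone. As $D$ is pure, $E=tD$ for some $t\in[0,1]$. Therefore $p(x)\leq\max\{D(x),0\}$.

Next, $(x+a)/(1+a)\in G$, because this element lies between $u^{-k}$ and $u^k$, $k\in\N$, whenever $x$ does. Suppose that $z\geq x^n$ and $z\geq1$. For $0\leq j\leq n$ we have $z^n\geq z^j\geq x^{jn}$, so $z\geq x^j$ by \eqref{eq:roots}. Consequently
$$
(x+a)^n=\sum_{j=0}^n\binom nj x^ja^{n-j}\leq z\,(1+a)^n.
$$
This gives $D\big((x+a)/(1+a)\big)\leq p(x)$.
\end{proof}

We now return to the semifield of fractions of $S$.

\begin{proposition}\label{prop:spectrum}
A state $D\in\states$ belongs to $\spec$ if and only if it satisfies \eqref{eq:mean} for all $x\in G$ and $a\in F$.
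\end{proposition}

\begin{proof}
A temperate or tropical homomorphism $\Phi$ maps $(x+a)/(1+a)$ to a number between $\Phi(x)$ and $1$, and $\Delta\in\mf D_k$ maps it to $\Delta(x)/(1+\|a\|_{(k)})$. So the elements of $\spec$ satisfy \eqref{eq:mean}.

Conversely, let $D$ satisfy \eqref{eq:mean}. For $x,y\in F$ define
$$
x\preceq y\quad\Longleftrightarrow\quad\|x\|=\|y\|\ \text{ and }\ D(x/y)\leq0.
$$
This preorder contains $\leq$ and is total on each coset of $G$. It is compatible, by \eqref{eq:mean} applied to $x/y$ and $a/y$. By (F3), it suffices to find an element of $\spec$ which is monotone for $\preceq$.

The map $h(x):=(1+x)/2$ on $G$ preserves $\preceq$, fixes $1$, and satisfies $h(x)=xh(x^{-1})$. Its $j$th iterate is $h_j(x)=\big((2^j-1)+x\big)/2^j$. The numbers
$$
\alpha_m:=D\big(h(u^m)\big),\qquad\beta_m:=-D\big(h(u^{-m})\big)=m-\alpha_m
$$
are non-negative and non-decreasing in $m\in\N$. So one of the following cases occurs.

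\smallskip
{\it Case 1: $\beta_m=0$ for all $m$.} Then $h(u^m)\succeq u^m$, and hence $h_j(u^m)\succeq u^m$ for all $j,m\in\N$. Write $a\sqsubseteq b$ if $a+c\preceq nb$ for some $c\in F$ and $n\in\N$. This is a compatible preorder on $F$ which contains $\preceq$, and it satisfies $2\sqsubseteq1$ and $b\sqsubseteq a+b$. By \eqref{eq:complement}, $u$ is an order unit of the whole group $(F,\sqsubseteq)$.

We claim that $u\not\sqsubseteq1$. Otherwise $u+c\preceq n$, and by adding an integer to both sides we may assume that $n=2^j$. Then $\|c\|=2^j-1$, so $c\succeq(2^j-1)u^{1-m}$ for large $m$. This gives $1\succeq u^{1-m}h_j(u^m)\succeq u$, contrary to $D(u)=1$.

By (F2), the group $(F,\sqsubseteq)$ has a pure state $E$. If $E(a)\leq E(b)$, Lemma \ref{lemma:pure} gives $E\big((a/b+1)/2\big)\leq0$, so that
$$
E(b)\leq E(a+b)\leq E(2b)\leq E(b).
$$
Thus $\exp E$ is a $\preceq$-monotone homomorphism into $\T\R_+$, and $E$ is the required element of $\spec$.

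\smallskip
{\it Case 2: $\alpha_m=0$ for all $m$.} Reverse the preorders and replace $u$ by $u^{-1}$ and $D$ by $-D$. This interchanges $\alpha_m$ and $\beta_m$, so the argument of Case 1 yields a $\preceq$-monotone homomorphism $\Phi$ into $\T\R_+^{\rm op}$ with $\Phi(u)=1/e$.

\smallskip
{\it Case 3: $\alpha_m>0$ and $\beta_m>0$ for some $m$.} Put $w:=u^m$. With respect to $\preceq$, the element $h(x)$ lies between $1$ and $x$. Since $h(x)=xh(x^{-1})$, applying $h$ lowers $D(x)$ by at least $\beta_m$ if $x\succeq w$ and raises it by at least $\alpha_m$ if $x\preceq w^{-1}$. Hence, for every $x\in G$,
\begin{equation}\label{eq:trap}
w^{-1}\preceq h_j(x)\preceq w\qquad\text{for all large }j.
\end{equation}

Let $R$ be the $\Q$-algebra of formal differences of elements of $F$, where $x-y=x'-y'$ if $x+y'+c=x'+y+c$ for some $c\in F$. The norm extends to a ring homomorphism of $R$ onto $\R^d$; let $I$ be its kernel. The set $P:=\{y-x\,|\,x\preceq y\}$ is closed under addition and under multiplication by $F$, and $I=P\cup(-P)$. So $P$ is the positive cone of a total preorder on the additive group $I$.

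The element $v:=w-w^{-1}\in P$ is an order unit. Indeed, by \eqref{eq:complement} every element of $I$ has the form $n(x-y)$ with $x,y\in G$ and $n\in\N$. This equals $n2^j\big(h_j(x)-h_j(y)\big)$, which is at most $n2^jv$ for large $j$ by \eqref{eq:trap}.

Moreover, $-v\notin P$. Otherwise $P=I$, so $1-w^3\in P$, which means that $w^3+a\preceq1+a$ for some $a\in F$. By \eqref{eq:complement} we may assume that $a=nx$ with $x\in G$ and $n\in\N$. Using the inequality $N$ times gives $Nw^3+a\preceq N+a$. For $N=n(2^j-1)$ this reads $w^3h_j(xw^{-3})\preceq h_j(x)$. Now \eqref{eq:trap} gives $w^2\preceq w$, which is false.

By (F2) there is a monotone additive map $U:I\to\R$ with $U(v)=1$. Put $\Phi(a):=U(av)$ for $a\in R$. Then
\begin{equation}\label{eq:module}
U(ar)=\Phi(a)U(r),\qquad a\in R,\ r\in I.
\end{equation}
For $a\in F$ this is (F3) applied to $r\mapsto U(ar)$, and the general case follows by taking differences. Hence $\Phi:R\to\R$ is a ring homomorphism. It is non-negative on the group $F$, and so positive there. For $r\in I$ we have $\Phi(r)=U(vr)=\Phi(v)U(r)$.

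If $\Phi(v)\neq0$, then $\Phi(u)\neq1$, and $\Phi$ is a $\preceq$-monotone homomorphism into $\R_+$ or $\R_+^{\rm op}$, according to the sign of $\Phi(v)$. In this case we are done.

If $\Phi(v)=0$, then $\Phi$ factors through $R/I=\R^d$. The only ring homomorphisms $\R^d\to\R$ are the coordinates, so $\Phi=\|\cdot\|_{(k)}$ for some $k$. By \eqref{eq:module}, $U$ vanishes on $I^2$. Take a right inverse $\sigma:\R^d\to R/I^2$ of the norm as in (F5), and define the additive map $\partial(a):=U\big(a-\sigma(\|a\|)\big)$. The Leibniz rule follows from \eqref{eq:module} and
$$
ab-\sigma(\|ab\|)=a\big(b-\sigma(\|b\|)\big)+\sigma(\|b\|)\big(a-\sigma(\|a\|)\big).
$$
Since $\partial=U$ on $I$, the map $\partial$ is $\preceq$-monotone, and $1=\partial(v)=2m\,\partial(u)$. So $2m\,\partial(\cdot)/\|\cdot\|_{(k)}\in\mf D_k$ is the required element.
\end{proof}

\subsection{The barycentric decomposition}

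We can now prove Theorem 7 of \cite{Haapasalo}.

\begin{theorem}\label{thm:barycentre}
Let $S$ be of polynomial growth and of degeneracy $d$. Then $\spec$ is compact, and for every divergence $D$ there is an inner and outer regular Borel probability measure $\mu$ on $\spec$ with the following properties.
\begin{itemize}
\item[(a)] For all non-zero $x,y\in S$ with $\|x\|=\|y\|$,
\begin{equation}\label{eq:difference}
D(x)-D(y)=\int_{\spec}\big(\Delta(x)-\Delta(y)\big)\,d\mu(\Delta).
\end{equation}
In particular, $D(x)=\int\Delta(x)\,d\mu(\Delta)$ for all normalized $x$.
\item[(b)] For $z\in\R_{>0}^d$ let $a_z\in S$ have norm $z$. Suppose that $z\mapsto D(a_z)$ is measurable, and that the integrals $\int\Delta(a_z)\,d\mu(\Delta)$ exist in $\R$ and are measurable in $z$. Then there are $\gamma_1,\ldots,\gamma_d\in\R$ such that, for all non-zero $x\in S$,
\begin{equation}\label{eq:barycentre}
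D(x)=\int_{\spec}\Delta(x)\,d\mu(\Delta)+\sum_{k=1}^d\gamma_k\log\|x\|_{(k)}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:spectrum}, $\spec$ is a closed subset of the compact set $\states$. By Lemma \ref{lemma:pure} it contains every pure state. So (F4) gives a measure $\mu$ on $\spec$ with barycentre $D|_G$. Evaluating at $x/y$ proves (a).

In (b), taking $y=a_{\|x\|}$ in \eqref{eq:difference} shows that $\Delta\mapsto\Delta(x)$ is integrable and that $D(x)-\int\Delta(x)\,d\mu(\Delta)$ is a function $\delta(\|x\|)$ of the norm alone. The map $\delta:\R_{>0}^d\to\R$ is a measurable group homomorphism, so it is a linear combination of the logarithms of the coordinates.
\end{proof}

\begin{remark}
The existence of a catalyst in the Vergleichsstellensatz is now a corollary. Let $x,y\neq0$ have equal norms, and let $\Delta(x)>\Delta(y)$ for all $\Delta\in\spec$. By \eqref{eq:difference}, every state is negative at $y/x$. So $y^n\leq x^n$ for some $n\in\N$, by (F2) if $u\not\leq1$ and trivially otherwise. Then $y\leq x$ by \eqref{eq:roots}, i.e., $xc\rgeq yc$ for some non-zero $c\in S$.
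\end{remark}

\subsection{The extreme divergences}

It remains to see which points of $\spec$ are extreme. The answer is Theorem 14 of \cite{Haapasalo}. Fractions of the form $(ub+1)/(b+u)$ are used there to tell the sets $\mf D_k$ apart. We choose $b$ so that these fractions are non-negative on all of $\spec$, and then they handle every case. Roy \cite[Proposition 2.3]{Roy} uses a non-negative test function in a similar way to fix the order of a quantum R\'enyi divergence.

\begin{theorem}\label{thm:extreme}
Let $S$ be of polynomial growth and of degeneracy $d$. In the set $\states$ of divergences modulo transition functions,
$$
\ext\states=\mf D_{\rm nd}\cup\ext\mf D_1\cup\cdots\cup\ext\mf D_d.
$$
\end{theorem}

\begin{proof}
We already know that $\ext\states\subseteq\spec$. For $\Delta\in\mf D_k$ put $\Phi_\Delta:=\|\cdot\|_{(k)}$. For $\Delta\in\mf D_{\rm nd}$ let $\Phi_\Delta$ be the underlying homomorphism, raised in the tropical case to a positive power so that $|\log\Phi_\Delta(u)|=1$. For $a\in F$ define
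$$
g(a):=\frac{ub+1}{b+u}\in G,\qquad\text{where }b:=\frac{a+a^{-1}}2.
$$
Write $t=\Phi_\Delta(a)$, $s=\Phi_\Delta(b)$, and $\lambda=\Phi_\Delta(u)$. Then $s=\max\{t,t^{-1}\}$ in the tropical case and $s=(t+t^{-1})/2$ otherwise, and
$$
\Delta\big(g(a)\big)=
\begin{cases}
\log\frac{\lambda s+1}{s+\lambda}\big/\log\lambda,&\Delta\text{ temperate},\\
\min\{1,\log s\},&\Delta\text{ tropical},\\
(s-1)/(s+1),&\Delta\text{ a derivation}.
\end{cases}
$$
Each expression is continuous and non-decreasing in $s\geq1$ and vanishes exactly at $s=1$. So $\Delta(g(a))\geq0$, and $\Delta(g(a_n))\to0$ if and only if $\Phi_\Delta(a_n)\to1$.

Let $\Delta\in\spec$ be the midpoint of $D_1,D_2\in\states$. Take measures $\mu_1,\mu_2$ for $D_1,D_2$ from Theorem \ref{thm:barycentre}, so that $\mu:=(\mu_1+\mu_2)/2$ has barycentre $\Delta$. If $\Phi_\Delta(a_n)\to1$, the non-negative functions $\Delta'\mapsto\Delta'(g(a_n))$ tend to zero in $L^1(\mu)$. Therefore
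\begin{equation}\label{eq:transfer}
\Phi_\Delta(a_n)\to1\ \Longrightarrow\ \Phi_{\Delta'}(a_n)\to1\text{ along a subsequence, for $\mu$-a.e.\ }\Delta'.
\end{equation}

Suppose that $\Delta$ is temperate. Given $a\in F$, apply \eqref{eq:transfer} to $a_n=a/q_n$ with positive rationals $q_n\to\Phi_\Delta(a)$. Tropical homomorphisms map $q_n$ to $1$, so the choice $a=u$ shows that almost no $\Delta'$ is tropical. Hence $\Phi_{\Delta'}(a)=\Phi_\Delta(a)$ almost everywhere for each $a$. In particular $\Phi_{\Delta'}(u)=\Phi_\Delta(u)\neq1$, so almost every $\Delta'$ is temperate, and $\Delta'(a)=\Delta(a)$ almost everywhere.

Suppose that $\Delta$ is tropical. The choice $a_n=2$ shows that almost every $\Delta'$ is tropical. Given $a\in F$, Dirichlet's approximation theorem provides $i_n\in\N$ and $j_n\in\Z$ with $i_n\Delta(a)-j_n\to0$. For $a_n=a^{i_n}u^{-j_n}$, \eqref{eq:transfer} says that $i_n\Delta'(a)-j_n\to0$ along a subsequence. Again $\Delta'(a)=\Delta(a)$ almost everywhere.

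In both cases, integrating against $\mu_1$ and $\mu_2$ gives $D_1(a)=D_2(a)=\Delta(a)$ for every $a\in G$. So $\Delta$ is extreme.

Finally, let $\Delta\in\mf D_k$. Choose $a$ such that $\|a\|_{(\ell)}=1$ exactly for $\ell=k$. Then $\mf D_k$ is the zero set in $\spec$ of the non-negative continuous function $\Delta'\mapsto\Delta'\big(g(u)g(a)\big)$. So it is closed and $\mu(\mf D_k)=1$. Since $\mf D_k$ is also convex, it contains the barycentres $D_1$ and $D_2$. Thus $\Delta$ is extreme in $\states$ if and only if it is extreme in $\mf D_k$.
\end{proof}

\begin{remark}\label{rem:representatives}
In the temperate and tropical cases, $a$ was an arbitrary element of $F$. Taking a point mass for $\mu$, we see that an element of the test spectrum which agrees with $\Delta\in\mf D_{\rm nd}$ on $G$ agrees with it on all of $F$.
\end{remark}

\section{Implications for non-normalized elements}\label{sec:examples}

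Nothing in this section is needed for the proofs above. The semirings of classical and of quantum $d$-tuples with a common support satisfy our standing assumptions; see \cite{FFHT} and \cite[Section 4.1]{Haapasalo}. They contain the scalar tuples $z\in\R_{>0}^d$. If $x$ has norm $z$, then \eqref{eq:difference} becomes
$$
D(x)=\int_{\spec}\Delta(x/z)\,d\mu(\Delta)+D(z),
$$
and $D(z)=\sum_k\gamma_k\log z_k$ as soon as $D$ is measurable on scalars. In this form no condition on the integrals is needed.

In \cite{Haapasalo}, formula \eqref{eq:barycentre} is stated under the sole assumption that $z\mapsto D(a_z)$ and each $z\mapsto\Delta(a_z)$ are measurable. The following examples, both with $d=1$, show that this has to be strengthened as in Theorem \ref{thm:barycentre}(b). In the first one the integral diverges.

\begin{example}\label{ex:integrable}
Let $S$ consist of $0$ and the strictly positive functions in $C^1[0,1]$. Put $\|f\|=f(0)$ and $u(t)=e^t$, and let $f_1\rgeq f_2$ mean that $f_1(0)=f_2(0)$ and $f_1\geq f_2$ pointwise. The map $f\mapsto t^{-1}\log f(t)$ identifies the ordered group $G$ with a dense subspace of $C[0,1]$. So the states are the probability measures on $[0,1]$.

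The elements of $\mf D_{\rm nd}$ are point masses by Theorem \ref{thm:extreme}. A derivation vanishes at $(u+u^{-1})/2=\cosh t$, so it is the point mass at $0$. Hence $\spec$ consists of $\Delta_0(f)=f'(0)/f(0)$ and $\Delta_t(f)=t^{-1}\log f(t)$ for $0<t\leq1$. Consider the divergence
$$
D(f)=\int_0^1\frac1t\log\frac{f(t)}{f(0)}\,dt.
$$
For the constant functions $a_z=z$, the maps $z\mapsto D(a_z)$ and $z\mapsto\Delta_t(a_z)$ are continuous. The only measure representing $D$ on normalized elements is Lebesgue measure. But $\int_0^1\Delta_t(2)\,dt=\infty$, so \eqref{eq:barycentre} fails.
\end{example}

In the second example all the integrals exist, but they are not measurable in $z$.

\begin{example}\label{ex:measurable}
Assume the continuum hypothesis, and enumerate both $[0,1]$ and $\R_{>0}$ by the countable ordinals. For each $z>0$ choose a compact set $C_z\subseteq[0,1]$ of measure $|C_z|>0$ which avoids all points with a smaller index than $z$. Then each point lies in only countably many $C_z$.

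Let $S$ consist of $0$ and the pairs $(z,e^f)$ with $z>0$ and real $f\in L^\infty[0,1]$, with componentwise operations. The norm is the first component, pairs of equal norm are ordered by the second component, and $u=(1,e)$. The states are the regular probability measures on the space $X$ of characters of $L^\infty[0,1]$. No state vanishes at $(u+u^{-1})/2$, so there are no derivations. By Theorem \ref{thm:extreme}, $\spec$ consists of the maps $\Delta_\xi(z,e^f)=\xi(f)$ with $\xi\in X$. Fix a non-measurable group homomorphism $\delta:\R_{>0}\to\R$ and put
$$
D(z,e^f)=\int_0^1f\,dt-\delta(z),\qquad a_z=\Big(z,\exp\big(\delta(z)1_{C_z}/|C_z|\big)\Big).
$$
Then $D(a_z)=0$ for all $z$. For fixed $\xi$, the sets $C_z$ with $\xi(1_{C_z})=1$ have the finite intersection property, and hence a common point. So $z\mapsto\Delta_\xi(a_z)$ vanishes outside a countable set and is measurable. The representing measure of $D$ is unique, and $D(x)-\int\Delta(x)\,d\mu(\Delta)=-\delta(\|x\|)$. This is not a multiple of $\log\|x\|$, so \eqref{eq:barycentre} fails.
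\end{example}

\section{Conclusions}

For a preordered semiring of polynomial growth and of degeneracy $d$, the test spectrum is the set of divergences, modulo transition functions, which satisfy \eqref{eq:mean}, and every extreme divergence satisfies this inequality. The compactness of the test spectrum, the barycentric decomposition, and the existence of catalysts all follow from these two facts. The order of proof suggested in \cite{Haapasalo} can therefore be carried out, and it makes the Vergleichsstellensatz unnecessary for this purpose.

Lemma \ref{lemma:pure} does not involve the norm, which enters only when the solutions of \eqref{eq:mean} are identified with homomorphisms and derivations. It would be interesting to know what these solutions are for semirings of polynomial growth which are not of finite degeneracy.

\end{document}
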